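\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\hatX}{\hat{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}[2]{D_{K\!L}[#1\,\|\,#2]}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Capa}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Polynomial Smoothed Complexity of the Arimoto-Blahut Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the worst case, the Arimoto-Blahut algorithm needs order $1/\eps$ iterations to reach accuracy $\eps$, and its geometric convergence is lost at the topological transitions of rate-distortion problems. We prove that it nevertheless has polynomial smoothed complexity. After a small random perturbation of an arbitrary distortion measure, the expected number of iterations is at most $\log^2(1/\eps)$ times a polynomial in the alphabet sizes, the inverse noise level and the inverse of the least source probability. The order $\log^2(1/\eps)$ is exact, so critical slowing down costs one logarithm on average. A bound of the same form holds for the capacity of a perturbed channel. We also show that very rare source letters can cause an exponential delay with no critical point nearby, and that a one-line change to the algorithm removes all dependence on the source.
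\end{abstract}

\section{Introduction}

Let $X\sim p(x)$ be a source with $n$ letters, to be reproduced by one of $m$ letters under a distortion measure $d$. Each point of its rate-distortion (RD) curve is obtained by minimizing $I(X;\hatX)+\beta\,\E[d(X,\hatX)]$ over test channels, for a suitable slope $\beta$~\cite{berger71}. The standard tool for this task, and for computing channel capacity, is the Arimoto-Blahut (AB) algorithm~\cite{arimoto72,blahut72}.

Two kinds of guarantees are known for it. The first is global: the objective is within $\eps$ of its optimum after $(\log m)/\eps$ iterations~\cite{arimoto72,boukris73}. This is exponential in the number of correct digits, and the order $1/\eps$ is attained by two reproduction letters whose distortions differ by a constant of order $\eps$. The second is local: near a nondegenerate solution the error decays geometrically. Agmon, Benger, Ordentlich and Tishby~\cite{agmon21} showed that the local rate tends to zero at the \emph{topological transitions}, where the support of the optimal reproduction changes. Since the support typically changes many times along an RD curve, this \emph{critical slowing down} (CSD) is an ordinary occurrence.

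Neither guarantee says how long the algorithm usually runs. For that one must know how often a problem is nearly critical, in one or several directions, and how long it takes until the local rate applies. The same gap between worst-case and observed behavior was closed for the simplex method by smoothed analysis~\cite{spielman04}, in which an adversary chooses the input and the input is then slightly perturbed at random.

Here we carry out such an analysis for AB. We perturb the distortion by one independent random cost per reproduction letter, with density at most $\phi$. For every source and every distortion measure, the expected number of iterations is then
\begin{equation}\label{eq:intro}
  O\big(m^4\kappa^5(1+\phi)^3\log^2(m/\eps)\big),
\end{equation}
where $\kappa\le 1/\min_x p(x)$. This concerns the unmodified algorithm, started at the uniform distribution. The proof combines a global bound on the convergence time with an identity between the relaxation time of AB and the response of the solution to the costs.

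We then show that~\eqref{eq:intro} has the right form. With Gaussian costs, \emph{every} RD problem needs order $\log^2(1/\eps)$ iterations on average. A power of $\kappa$ is also necessary, because of a second kind of slowing down that the spectrum at the solution does not reveal. Mixing each iterate with a little of the uniform distribution removes it, and gives the bound $O((1+m\phi)\log^4(m/\eps))$ for unimodal noise. Finally, we extend~\eqref{eq:intro} to channel capacity, where the noise is in the transition probabilities.

\section{Related Work}

Convergence of AB and the $O(1/\eps)$ bound go back to~\cite{arimoto72,blahut72,boukris73,csiszar74}. Local geometric rates for capacity were studied in~\cite{matz04,yu10}. Nakagawa et al.~\cite{nakagawa21} also treat solutions on the boundary, including degenerate ones that are approached at rate $1/k$. Further geometric estimates appear in~\cite{he23,fasoulakis24}, and in~\cite{wang26} for a continuous-time version. These rates depend on the instance, and are not bounded in terms of its size. For RD problems, \cite{agmon21} identified the matrix that governs the local rate and tied its small eigenvalues to topological transitions. That matrix is our starting point. Agmon~\cite{agmon22} later used it to track solutions along the curve. Interior-point methods~\cite{nesterov94} solve the underlying convex programs to high accuracy by other means; our subject is AB itself, for which we know of no earlier smoothed bound.

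Smoothed analysis is due to Spielman and Teng~\cite{spielman04}. Among alternating algorithms it has been carried out for $k$-means~\cite{arthur11}, which stops after finitely many steps. Our model of independent costs with bounded densities is that of Beier and V\"ocking~\cite{beier06}, and our treatment of unused letters is the usual isolation argument~\cite{mulmuley87,beier06}. It is known that almost every linear perturbation of a convex program is nondegenerate~\cite{drusvyatskiy11}. We need quantitative forms of this fact. They rest on the change of variables by the gradient of a concave function, and on an entropic version of the sliding-paraboloid (Alexandrov-Bakelman-Pucci) argument, as used in~\cite{savin07}.

Multiplicative updates are slow to revive a weight that has become tiny. This effect underlies lower bounds for policy gradient methods~\cite{li23} and for learning in games~\cite{cai24}, and our exponential example is of the same kind. The remedy that we analyze is the fixed-share step of Herbster and Warmuth~\cite{herbster98}.

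\section{Critical Points Under Random Perturbations}
\label{sec:critical}

Fix a source with $p(x)>0$, a reproduction alphabet $\{1,\dots,m\}$ with $m\ge2$, a finite distortion measure $d$ and a slope $\beta>0$. Logarithms are natural, $\av{\cdot}$ is the average over $p(x)$, and $C$ denotes absolute constants. Given costs $\xi\in\mathbb R^m$, replace $d(x,j)$ by $d(x,j)+\xi_j/\beta$, and let $\Phi(\xi)$ be the minimum of the resulting Lagrangian. For a distribution $w$ on the reproduction alphabet, put
\begin{gather}
  Z_w(x)=\sum_j w(j)\,e^{-\beta d(x,j)-\xi_j},\qquad
  f(w)=-\av{\log Z_w},\nonumber\\
  c_j(w)=\av{e^{-\beta d(\cdot,j)-\xi_j}/Z_w}.
\end{gather}
The AB algorithm starts at the uniform distribution $p_0$ and iterates $p_{k+1}=AB\,p_k$, where
\begin{equation}\label{eq:AB}
  (AB\,w)(j)=w(j)\,c_j(w).
\end{equation}
We use the following standard facts~\cite{berger71,blahut72}. The minimum of $f$ is $\Phi(\xi)$, and $f(p_k)$ is non-increasing. The minimizers of $f$ are the output distributions of the optimal test channels. They share the same $Z$, and are characterized by $c_j\le1$ for all $j$, with equality on their support.

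Throughout, $\xi_1,\dots,\xi_m$ are independent, with arbitrary densities bounded by $\phi$. For example, $\xi_j$ may be uniform on $[0,1/\phi]$. From now on $\E$ and $\Pr$ refer to this noise, and $\bar\phi=1+\phi$.

Let $q$ be a minimizer of $f$ and $S=\supp q$. Define
\begin{equation}
  r_j=\frac{e^{-\beta d(\cdot,j)-\xi_j}}{Z_q},\quad
  s_j=1-\av{r_j},\quad
  H_{ij}=\av{r_ir_j}.
\end{equation}
The \emph{slack} $s_j$ is non-negative and vanishes on $S$. The source and the distortion will enter our bounds only through
\begin{equation}\label{eq:kappa}
  \kappa=\min\Big\{\frac1{\min_xp(x)},\ e^{2\beta(\max d-\min d)}\Big\}.
\end{equation}
Since $\av{r_j}\le1$, and the second term of~\eqref{eq:kappa} bounds $r_j(x)/r_j(x')$, for every $\xi$ we have
\begin{equation}\label{eq:Hbound}
  r_j\le\kappa,\qquad 0\le H_{ij}\le\kappa .
\end{equation}

\begin{definition}
The problem is \emph{nondegenerate} if $q$ is unique and $s_j>0$ for all $j\notin S$. The \emph{margin} of letter $j$ is $\theta_j=\min\{1,q_j+s_j\}$. The two smallest margins are denoted $\theta_{(1)}\le\theta_{(2)}$.
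\end{definition}

A small margin means that the letter is about to leave the support or to enter it. We write $H_J$ for the principal submatrix of $H$ indexed by $J$, and similarly for other matrices. If $q$ is unique then $H_S$ is invertible, and we set
\begin{equation}
  M=H_S^{-1},\qquad \eta=1+\tr M,\qquad Q=\diag(q_j)_{j\in S}.
\end{equation}
The number $\eta$ is large when the letters in use are nearly linearly dependent, as happens close to a discontinuous transition.

On the support, the matrix studied in~\cite{agmon21} is $A=H_SQ$. Differentiating~\eqref{eq:AB} shows that the eigenvalues of $\nabla AB$ at $q$ are those of $I-A$, together with $1-s_j$ for $j\notin S$. The same matrix describes how the solution responds to the costs (see Appendix~\ref{app:response}):

\begin{lemma}\label{lem:response}
The nondegenerate $\xi$ form an open set of full measure. On this set $S$ is locally constant and $q=\nabla\Phi$ is smooth. The matrix $G=-\partial q/\partial\xi$ is positive semidefinite, vanishes outside $S\times S$, and satisfies
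\begin{equation}\label{eq:response}
  G_S=M-Q=Q(A^{-1}-I).
\end{equation}
\end{lemma}

In particular, the sum of the relaxation times on the support is
\begin{equation}
  \tr A^{-1}=\sum_{j\in S}\Big(1-\frac{\partial\log q_j}{\partial\xi_j}\Big).
\end{equation}
This explains why CSD is cheap on average. The derivative on the right can be huge, but $q_j$ is monotone in $\xi_j$. Its integral over the range where $q_j\ge\delta$ is therefore at most $\log(1/\delta)$ in absolute value, however many transitions occur in that range. We need a version of this observation for several letters at once (see Appendix~\ref{app:joint}):

\begin{theorem}\label{thm:joint}
Let $J$ be a set of letters and $\mu_j\in(0,1]$, and let $\mathcal E$ be the event that $\theta_j\le\mu_j$ for all $j\in J$. Then
\begin{equation}
  \Pr(\mathcal E)\le\prod_{j\in J}2\kappa\bar\phi\mu_j,\qquad
  \E[\eta\one_{\mathcal E}]\le2m\bar\phi\prod_{j\in J}2\kappa\bar\phi\mu_j .
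\end{equation}
\end{theorem}

For the purpose of upper bounds, then, the margins act like independent variables with bounded densities, and $\eta$ like a further independent variable with finite mean.

\section{Average Slowing Down of Arimoto-Blahut}

We measure the error of the $k$-th iterate by
\begin{equation}
  g_k=f(p_k)-f(q),\qquad \Delta_k=\KL{q}{p_k}.
\end{equation}
For $0<\eps\le\frac12$, let $V_\eps$ and $T_\eps$ be the first $k$ with $g_k\le\eps$ and with $\Delta_k\le\eps$, respectively. The encoder $p_k(j|x)\propto p_k(j)e^{-\beta d(x,j)-\xi_j}$ has Lagrangian at most $\Phi+g_k$. The average divergence of the optimal encoder from it equals $\Delta_k-g_k$. Thus $V_\eps$ is a convergence time for the value, and $T_\eps$ is one for the representation.

To apply Theorem~\ref{thm:joint}, we need a bound on $T_\eps$ in which $\eta$ and each $1/\theta_j$ appear to the \emph{first} power. A term such as $1/\theta_{(1)}^2$ would contribute a power of $1/\eps$ to the mean. The obstacle is that a letter with small $q_j$ may first fall far below $q_j$, and then recover slowly. The next theorem, proven in Appendix~\ref{app:global}, controls the depth of that fall.

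\begin{theorem}\label{thm:global}
Every nondegenerate RD problem satisfies
\begin{equation}
  T_\eps\le Cm\kappa^3\,\frac{\eta}{\theta_{(1)}}
  \Big(\frac1{\theta_{(2)}}+\log\frac1\eps\Big).
\end{equation}
\end{theorem}

Averaging this bound gives our main result (see Appendix~\ref{app:main}):

\begin{theorem}\label{thm:main}
For every source, distortion measure and slope,
\begin{equation}\label{eq:mainV}
  \E[V_\eps]\le Cm^4\kappa^5\bar\phi^3\log^2(m/\eps).
\end{equation}
Moreover, for every $t\ge2$,
\begin{equation}\label{eq:mainT}
  \E[\min\{T_\eps,t\}]\le Cm^4\kappa^5\bar\phi^3\,\log t\,\log(t/\eps).
\end{equation}
\end{theorem}

Dividing~\eqref{eq:mainT} by $t$ bounds $\Pr(T_\eps\ge t)$, so with high probability the encoder also converges in polynomially many steps. The truncation is needed: if $m=2$ and the two columns of $d$ are equal, then $T_\eps$ is of order at least $1/|\xi_1-\xi_2|$, whose mean is infinite for uniform costs.

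The more familiar model of noise in every entry is a special case:

\begin{corollary}
Add independent $\mathcal N(0,\sigma^2)$ noise to all entries of $d$. Then~\eqref{eq:mainV} and~\eqref{eq:mainT} hold with $\kappa=1/\min_xp(x)$ and $\phi=\sqrt n/(\beta\sigma)$.
\end{corollary}

Indeed, the column means of the noise are independent $\mathcal N(0,\sigma^2/n)$ variables, and are independent of the centered columns. It suffices to condition on the latter.

For a fixed nondegenerate problem, Theorem~\ref{thm:global} gives $O(\log(1/\eps))$ iterations. The second logarithm in~\eqref{eq:mainV} comes from the nearly critical problems, and it cannot be removed (see Appendix~\ref{app:lower}):

\begin{theorem}\label{thm:lower}
Suppose that the costs have continuous, everywhere positive densities. Then for every source, distortion measure and slope, $\E[V_\eps]=\Theta(\log^2(1/\eps))$ as $\eps\to0$.
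\end{theorem}

\section{Slowing Down Without Critical Points}

For a uniform source, or the empirical distribution of $n$ samples, $\kappa\le n$. In general $\kappa$ may be exponentially large, and then the algorithm can be exponentially slow (see Appendix~\ref{app:chain}). In the following statement only, we allow infinite distortions.

\begin{theorem}\label{thm:chain}
There is a constant $\rho\in(0,1)$ such that for every even $m\ge4$, some RD problem with $n=m$ and $\kappa\le\rho^{-m}$ has the following properties, for all $\xi\in[-1,1]^m$. The eigenvalues of $\nabla AB$ at the solution lie in $[0,\frac12]$, and yet
\begin{equation}
  V_\eps>4^{m-2}\qquad\text{for }\eps=\rho^m .
\end{equation}
\end{theorem}

Here the local rate suggests $O(m)$ iterations. The actual number is at least a power of $1/\eps$, and of $\kappa$, and noise does not reduce it. The letters form a chain. While one useful letter is missing, the next useful letter is driven exponentially close to zero, and its recovery takes a multiple of the time that has passed.

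This mechanism requires extremely small weights, which are easy to exclude. Define the \emph{re-seeded} algorithm by
\begin{equation}\label{eq:reseed}
  p_{k+1}(j)=\Big(1-\frac\eps4\Big)(AB\,p_k)(j)+\frac{\eps}{4m}.
\end{equation}

\begin{theorem}\label{thm:reseed}
Suppose that the densities of the costs are also unimodal. Then, for every source, distortion measure and slope, the re-seeded algorithm satisfies
\begin{equation}
  \E[V_\eps]\le C(1+m\phi)\log^4(m/\eps).
\end{equation}
\end{theorem}

This bound does not involve $n$, $p$, $d$ or $\beta$. The proof, in Appendix~\ref{app:reseed}, shows that a random cost makes the Lagrangian grow like a relative entropy around its minimizer, over the entire simplex.

\section{Average Slowing Down for Channel Capacity}

Let $W$ be a channel with rows $W_j=W(\cdot|j)$, $1\le j\le m$, outputs $1\le y\le n$ and capacity $\Capa$. The AB iteration for capacity is
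\begin{equation}\label{eq:ABcap}
  p_{k+1}(j)\propto p_k(j)\exp\KL{W_j}{p_kW},
\end{equation}
with $p_0$ uniform. Let $q$ be an optimal input, put $g_k=\Capa-I(p_k,W)$, and define $\Delta_k$, $V_\eps$ and $T_\eps$ as before. There are no costs in this problem, so we perturb the channel itself.

\begin{theorem}\label{thm:capacity}
Let the entries $W(y|j)$ with $y<n$ be independent, with densities at most $\phi$, and let normalization determine the last column. Suppose that almost surely all entries of $W$, and its capacity, are at least $1/\kappa$. Then~\eqref{eq:mainV} and~\eqref{eq:mainT} hold with $\kappa^{17}$ in place of $\kappa^5$.
\end{theorem}

For example, take any channel of capacity $\Capa_0>0$. Mix each row with the uniform distribution, with weight $\sigma$, and add uniform noise from $[-\sigma/(2n^2),\sigma/(2n^2)]$ to its first $n-1$ entries. If $\sigma$ is small enough to keep the capacity above $\Capa_0/2$, the theorem applies with $\phi=n^2/\sigma$ and $\kappa=\max\{2n/\sigma,2/\Capa_0\}$. In the proof (Appendix~\ref{app:capacity}), the convexity of capacity in $W$ takes the place of the concavity of $\Phi$.

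\section{Discussion}

The peaks in running time found in~\cite{agmon21} are high but narrow. Their height can grow like a power of $1/\eps$, while their contribution to the mean is of order $\log^2(1/\eps)$. By linearity of expectation, the same order bounds the mean cost per point when a perturbed RD curve is computed on any fixed grid of slopes, although that curve has transitions of its own. The iteration~\eqref{eq:AB} is also the EM algorithm for the weights of a mixture with known components, so our bounds apply there, with $\kappa$ at most the sample size.

Like all smoothed bounds, ours describe the perturbed problem, and give no speedup for a problem that is exactly critical. We have not optimized the powers of $m$, $\kappa$ and $\phi$, nor the power of the logarithm in Theorem~\ref{thm:reseed}. We also do not treat the information bottleneck. Its distortion moves with the iterate and its objective is not convex, so the monotonicity of $\Delta_k$, on which Theorem~\ref{thm:global} rests, is not available.

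\appendices

\section{Proof of Lemma~\ref{lem:response}}\label{app:response}

\begin{IEEEproof}
For a fixed test channel the Lagrangian is affine in $\xi$, with the output distribution as its gradient. Hence $\Phi$ is concave and every optimal $q$ is a supergradient. A concave function is differentiable almost everywhere, so $q$ is unique for almost all $\xi$.

If $q$ is unique then the $r_j$, $j\in S$, are linearly independent. Indeed, averaging a relation $\sum_{j\in S}u_jr_j=0$ gives $\sum_ju_j=0$, so $q+tu$ is optimal for small $t$. Thus $H_S$ is invertible.

If $q_j=0$, then $q$ also solves the problem with letter $j$ deleted. The optimal $Z$ of that problem does not depend on $\xi_j$. Given the other costs, only one value of $\xi_j$ can therefore give $q_j=s_j=0$. So almost every $\xi$ is nondegenerate.

At a nondegenerate $\xi$, the differential of the equations $c_j(q)=1$, $j\in S$, is
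\begin{equation}
  -d\xi_S-H_S\,(dq_S-Q\,d\xi_S)=0 .
\end{equation}
By the implicit function theorem these equations have a smooth local solution, with $dq_S=(Q-M)\,d\xi_S$. Its entries sum to one, because $\sum_jq_jc_j(q)=1$ identically. Its masses and slacks stay positive, so it is optimal. Any other optimum has the same $Z$ and is supported in $S$, so it is the same by linear independence. This proves openness and~\eqref{eq:response}. Finally, $G=-\nabla^2\Phi\succeq0$ by concavity.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:joint}}\label{app:joint}

\begin{IEEEproof}
\emph{Letters in the support.} We first show that for any set $J$,
\begin{equation}\label{eq:det}
  \E\big[\det M_J\,\one\{0<q_j\le\mu_j\ \forall j\in J\}\big]
  \le\prod_{j\in J}\bar\phi\mu_j .
\end{equation}
By~\eqref{eq:response}, when $J\subseteq S$,
\begin{equation}\label{eq:expand}
  \det M_J=\sum_{J'\subseteq J}\det G_{J'}\prod_{j\in J\setminus J'}q_j .
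\end{equation}
Fix $J'$ and the costs outside $J'$. Consider the map $\xi_{J'}\mapsto q_{J'}$ on the open set where $\xi$ is nondegenerate and $\det G_{J'}>0$. It is injective. If two points had the same image, the concave function $\Phi$ would be affine on the segment joining them, contrary to $G_{J'}\succ0$. The absolute value of its Jacobian is $\det G_{J'}$, so a change of variables gives
\begin{equation}\label{eq:MA}
  \E\big[\det G_{J'}\,\one\{q_j\le\mu_j\ \forall j\in J'\}\big]
  \le\prod_{j\in J'}\phi\mu_j .
\end{equation}
Use $q_j\le\mu_j$ for the other factors in~\eqref{eq:expand} and sum over $J'$ to obtain~\eqref{eq:det}.

For $J\subseteq S$, the matrix $(M_J)^{-1}$ is a Schur complement of $H_S$, so its diagonal entries are at most $\kappa$. Its principal minor that omits $l\in J$ equals $M_{ll}/\det M_J$. Hadamard's inequality therefore yields, for all $l\in S$,
\begin{equation}
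  1\le\kappa^{|J|}\det M_J,\qquad
  M_{ll}\le\kappa^{|J|}\det M_{J\cup\{l\}} .
\end{equation}
Let $\mathcal E'$ be the event in~\eqref{eq:det}. Apply~\eqref{eq:det} to $J$ and to each $J\cup\{l\}$, with $\mu_l=1$ if $l\notin J$. This gives
\begin{equation}\label{eq:active}
  \Pr(\mathcal E')\le\prod_{j\in J}\kappa\bar\phi\mu_j,\quad
  \E[\eta\one_{\mathcal E'}]\le2m\bar\phi\prod_{j\in J}\kappa\bar\phi\mu_j .
\end{equation}

\emph{Letters outside the support.} Split $\mathcal E$ into $2^{|J|}$ parts according to the set $J_0=J\setminus S$. On a given part, $q$, $Z_q$ and $\eta$ agree with those of the problem with $J_0$ deleted, which does not involve $\xi_{J_0}$. Condition on the other costs. For $j\in J_0$ we then have $s_j=1-e^{\tau_j-\xi_j}$ with $\tau_j$ fixed, and
\begin{equation}\label{eq:slack}
  \Pr\big(0\le1-e^{\tau_j-\xi_j}\le\mu_j\big)\le\bar\phi\mu_j .
\end{equation}
This is trivial if $\bar\phi\mu_j\ge1$. Otherwise the probability is at most $-\phi\log(1-\mu_j)\le\phi\mu_j/(1-\mu_j)\le\bar\phi\mu_j$. The events in~\eqref{eq:slack} are conditionally independent. Integrate over $\xi_{J_0}$, apply~\eqref{eq:active} to the set $J\setminus J_0$ in the reduced problem, and sum over the parts.
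\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

Write $u_k=p_k-q$ and $\psi(z)=z-1-\log z$. Apart from~\eqref{eq:Hbound}, the proof uses only the following properties of the iteration.

\begin{lemma}\label{lem:basic}
For every $k\ge0$:
\begin{enumerate}
\item[(a)] $g_{k+1}\le g_k$ and $g_{k+1}\le\Delta_k-\Delta_{k+1}$.
\item[(b)] $g_k\ge\sum_js_jp_k(j)$ and $g_k\ge u_k^\intercal Hu_k/(2\kappa)$.
\item[(c)] For $j\in S$,
\[
  \log\frac{p_{k+1}(j)}{p_k(j)}=-(Hu_k)_j+e_k(j),
\]
where $e_k(j)\ge0$. If $g_k\le1/(6\kappa)$, then $e_k(j)\le4\kappa^2g_k$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $z=Z_{p_k}/Z_q=\sum_jp_k(j)r_j\le\kappa$. Then $z-1=\sum_ju_k(j)r_j$, and
\begin{equation}
  g_k=-\av{\log z}=\av{\psi(z)}+\sum_js_jp_k(j).
\end{equation}
This proves (b), since $\psi(z)\ge(z-1)^2/(2\max\{1,z\})$.

For $j\in S$ we have $\av{r_j}=1$ and $c_j(p_k)=\av{r_j/z}$. By Jensen's inequality,
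\begin{equation}\label{eq:jensen}
  \log c_j(p_k)\ge-\av{r_j\log z}\ge-\av{r_j(z-1)} .
\end{equation}
The right side is $-(Hu_k)_j$, so $e_k(j)\ge0$. Averaging the first inequality over $q$ gives the classical estimate
\begin{equation}\label{eq:descent}
  g_k\le\KL{q}{p_k}-\KL{q}{AB\,p_k},
\end{equation}
valid for any positive distribution $p_k$. As $f(p_k)$ is non-increasing, (a) follows.

Next, $\log c_j\le c_j-1$ and $1/z=1-(z-1)+(z-1)^2/z$ give
\begin{equation}
  e_k(j)\le\kappa\av{(z-1)^2/z}\le2\kappa\av{\max\{1,1/z\}\,\psi(z)} .
\end{equation}
It remains to see that $z\ge1/(2\kappa)$ when $g_k\le1/(6\kappa)$. If $\kappa$ is the first term of~\eqref{eq:kappa}, then $\psi(z(x))\le\kappa g_k\le\frac16<\psi(\frac12)$, so $z>\frac12$. Otherwise $z(x)/z(x')\le\kappa$ for all $x,x'$, and $\max z\ge e^{-g_k}\ge\frac12$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:global}]
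Let letter $1$ have the least mass in $S$. Put
\begin{equation}
  \mu=q_1,\qquad \theta=\min_{j\ne1}\theta_j,\qquad \ell=1+\log m .
\end{equation}
Then $\mu\theta\ge\theta_{(1)}\theta_{(2)}$ and $\min\{\mu,\theta\}=\theta_{(1)}$. Let $\nu_k=\sum_{j\notin S}p_k(j)$. Since $\Delta_0\le\log m$, (a) and (b) give
\begin{equation}\label{eq:sums}
  \sum_{k\ge1}g_k\le\log m,\qquad g_k\le\frac{\log m}k,\qquad \nu_k\le\frac{g_k}\theta .
\end{equation}
In the seminorm defined by $H$, the vector $u_k$ has length at most $\sqrt{2\kappa g_k}$, and its part outside $S$ has length at most $\sqrt\kappa\,\nu_k$. By the triangle and Cauchy-Schwarz inequalities,
\begin{equation}\label{eq:coord}
  u_k(j)^2\le M_{jj}\,(4\kappa g_k+2\kappa\nu_k^2),\qquad j\in S.
\end{equation}

\emph{Step 1: letter $1$ does not fall too far.} Let $\Lambda_k=\log(\mu/p_k(1))$. We claim that for all $k$,
\begin{equation}\label{eq:depth}
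  M_{11}\Lambda_k\le B:=14\sqrt m\,\kappa^2\ell\,\eta/\theta .
\end{equation}
By (c) and~\eqref{eq:Hbound}, $\Lambda_{k+1}\le\Lambda_k+\kappa$. Hence $\Lambda_k\le8\kappa^2\ell$ for $k\le k_0:=\lceil6\kappa\ell\rceil$, which proves the claim for these $k$.

Now let $k>k_0$ and $\Lambda_k>0$. Let $k'\ge k_0$ be the least time such that $\Lambda$ is positive throughout $[k',k]$. Either $k'=k_0$ or $\Lambda_{k'-1}\le0$, and in both cases $\Lambda_{k'}\le8\kappa^2\ell$. Let $v$ be the column of $M$ indexed by letter $1$, so that $v_1=M_{11}$ and $\|v\|_1\le\sqrt m\,\eta$. Since $H_Sv$ is the first basis vector, (c) gives, for $i\ge k_0$,
\begin{multline}
  \sum_{j\in S}v_j\log\frac{p_{i+1}(j)}{p_i(j)}\\
  \ge-u_i(1)-\|v\|_1(\kappa\nu_i+4\kappa^2g_i).
\end{multline}
For $k'\le i<k$ we have $u_i(1)<0$. Summing over these $i$ and using~\eqref{eq:sums},
\begin{equation}\label{eq:summed}
  \sum_{j\in S}v_j\log\frac{p_k(j)}{p_{k'}(j)}\ge-5\kappa^2\ell\,\|v\|_1/\theta .
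\end{equation}
The inequality $\Delta_i\le\Delta_0$ says that $\sum_jq_j\log(1/p_i(j))\le\log m$. So $0\le\log(1/p_i(j))\le\ell/\theta$ for all $i$ and all $j\in S\setminus\{1\}$. The terms with $j\ne1$ in~\eqref{eq:summed} thus sum to at most $\ell\|v\|_1/\theta$. The remaining term is $-M_{11}(\Lambda_k-\Lambda_{k'})$. Therefore $M_{11}(\Lambda_k-\Lambda_{k'})\le6\kappa^2\ell\|v\|_1/\theta$, and~\eqref{eq:depth} follows.

\emph{Step 2: the other letters settle.} Let $k\ge k_1:=\lceil32\kappa\eta\ell/(\mu\theta)\rceil$. By~\eqref{eq:sums},
\begin{equation}\label{eq:small}
  4\kappa\eta g_k\le\frac{\mu\theta}8,\qquad
  2\kappa\eta\nu_k^2\le\frac{\mu\nu_k}{16}\le\frac{\mu^2}8 .
\end{equation}
For $j\in S\setminus\{1\}$ we have $q_j\ge\max\{\mu,\theta\}$, so~\eqref{eq:coord} gives $p_k(j)\ge q_j/2$. For letter $1$ it gives
\begin{equation}\label{eq:missing}
  p_k(1)<\frac\mu2\quad\Longrightarrow\quad g_k\ge\frac{\mu^2}{32\kappa M_{11}} .
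\end{equation}

\emph{Step 3: counting the iterations.} We have
\begin{equation}
  \Delta_k=\nu_k+\sum_{j\in S}q_j\,\psi\big(p_k(j)/q_j\big).
\end{equation}
Also, $\psi(z)\le(z-1)^2$ for $z\ge\frac12$, and $\psi(z)\le-\log z$ for $z<\frac12$. By~\eqref{eq:coord} and~\eqref{eq:small}, for $k\ge k_1$,
\begin{align}
  \Delta_k&\le4\kappa\eta g_k/\mu+2\nu_k+\mu\Lambda_k\one\{p_k(1)<\mu/2\}\nonumber\\
  &\le a\,g_k+\mu\Lambda_k\one\{p_k(1)<\mu/2\},\label{eq:split}
\end{align}
where $a=6\kappa\eta/\theta_{(1)}$.

Call a time $k\ge k_1$ \emph{stalled} if $\Delta_k>2ag_k$. At such a time,~\eqref{eq:split} and~\eqref{eq:depth} imply that $p_k(1)<\mu/2$ and $\Delta_k\le2\mu B/M_{11}$. By (a), the $g_k$ after the first stalled time sum to at most $2\mu B/M_{11}$. By~\eqref{eq:missing}, there are thus at most $1+64\kappa B/\mu$ stalled times.

At any other time $k\ge k_1$,
\begin{equation}
  \Delta_{k-1}\ge\Delta_k+g_k\ge\Big(1+\frac1{2a}\Big)\Delta_k\ge e^{1/(3a)}\Delta_k .
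\end{equation}
Since $\Delta_k$ never increases,
\begin{equation}
  T_\eps\le k_1+2+64\kappa B/\mu+3a\log(\ell/\eps).
\end{equation}
The theorem follows from $\sqrt m\,\ell\le2m$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{IEEEproof}
Let $\mathcal G$ be the event $\theta_{(1)}>1/t$. By Theorem~\ref{thm:joint}, its complement has probability at most $2m\kappa\bar\phi/t$, and so contributes at most $2m\kappa\bar\phi$ to $\E[\min\{T_\eps,t\}]$.

Let $\omega$ be the measure $\mu^{-2}d\mu$ on $(1/t,1)$ plus a unit mass at $1$. On $\mathcal G$ we have $1/\theta_j=\int\one\{\theta_j\le\mu\}\,d\omega(\mu)$. Moreover, $\int\mu\,d\omega=1+\log t$. Integrating the second bound of Theorem~\ref{thm:joint} in each $\mu_j$ gives
\begin{equation}
  \E\bigg[\frac{\eta\,\one_{\mathcal G}}{\prod_{j\in J}\theta_j}\bigg]
  \le2m\bar\phi\,\big(2\kappa\bar\phi(1+\log t)\big)^{|J|}.
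\end{equation}
In Theorem~\ref{thm:global}, bound $1/\theta_{(1)}$ by $\sum_j1/\theta_j$, and $1/(\theta_{(1)}\theta_{(2)})$ by $\sum_{i<j}1/(\theta_i\theta_j)$. This proves~\eqref{eq:mainT}. By Lemma~\ref{lem:basic}(a) and~\eqref{eq:sums}, $V_\eps\le\min\{T_\eps+1,m/\eps\}$, so~\eqref{eq:mainV} follows on taking $t=m/\eps$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{IEEEproof}
Only the lower bound is needed. For $j\ge2$ put
\begin{equation}
  s_j=1-e^{\xi_1-\xi_j}\av{e^{\beta d(\cdot,1)-\beta d(\cdot,j)}} .
\end{equation}
If all these numbers are positive, then $S=\{1\}$ and they are the slacks. Restrict to the event that $\xi_1\in[0,1]$ and $s_j\ge\frac12$ for all $j\ge3$. It has positive probability, and conditionally on it $s:=s_2$ has a density bounded away from zero on $(0,\frac12)$. Fix $s$ in this interval.

Let $\nu'_k=\sum_{j\ge3}p_k(j)$. By Lemma~\ref{lem:basic}, $\sum_{k\ge0}\nu'_k\le1+2\log m$. Since $r_1\equiv1$, we have $Z_{p_k}/Z_q\le1+\kappa p_k(2)+\kappa\nu'_k$, and therefore
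\begin{equation}\label{eq:c2}
  \log c_2(p_k)\ge-2s-\kappa p_k(2)-\kappa\nu'_k\ge-1-\kappa .
\end{equation}
Consider a maximal run of times with $p_k(2)<s$. At its start, $p_k(2)\ge\min\{1/m,se^{-1-\kappa}\}$. Summing~\eqref{eq:c2} along the run shows that $p_k(2)\ge c\,s\,e^{-3\kappa sk}$, where $c\in(0,1)$ depends only on $m$ and $\kappa$. Outside such runs this is trivial. By Lemma~\ref{lem:basic}(b), $g_k\ge c\,s^2e^{-3\kappa sk}$, so
\begin{equation}
  V_\eps\ge\frac{\log(cs^2/\eps)}{3\kappa s}.
\end{equation}
For $s\ge\eps^{1/4}$ and small $\eps$, the numerator is at least $\frac14\log(1/\eps)$. Integrating over $\eps^{1/4}\le s<\frac12$ completes the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:chain}}\label{app:chain}

\begin{IEEEproof}
Label both alphabets by $0,\dots,m-1$. Let $b$ be a large constant and $\rho=b^{-68}$. Put $p(x)=\rho^x$ for $x\ge1$, and give the remaining mass to $x=0$. Let $B_j=b^{66}$ for odd $j$, $B_j=b^2$ for even $j\ge2$, and $B_0=0$. Define $d$ by $e^{-\beta d}=K/b$, where
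\begin{gather*}
  K(x,0)=\rho^x,\quad K(1,1)=1/b,\quad K(j,j)=b\ \ (j\ge2),\\
  K(j+1,j)=\rho B_j\ \ (1\le j\le m-2),
\end{gather*}
and all other entries are zero. The factor $1/b$ has no effect on the iteration. Below, $\asymp$ and $O(\cdot)$ hide constants that do not depend on $b$, $m$ or $\xi\in[-1,1]^m$.

Let $w$ be either a solution or an iterate $p_k$ with $k\ge1$, and write $y_j=w(j)/\rho^j$. As $w$ is the output distribution of an encoder supported where $K>0$, we have $w(0)\ge p(0)\ge\frac12$ and $y_j\le2$. For $j\ge1$ it follows that
\begin{equation}\label{eq:chain}
  c_j(w)\asymp\frac{K(j,j)}{1+K(j,j)y_j+B_{j-1}y_{j-1}} .
\end{equation}
The right side is the contribution of $x=j$. The contribution of $x=j+1$ is $O(\rho B_j)$, which is of smaller order for either parity of $j$.

\emph{The solution.} By~\eqref{eq:chain}, $c_1=O(1/b)$, so $y_1=0$. If $j$ is even and $y_{j-1}=0$, then $c_j\le1$ forces $y_j\asymp1$. This in turn gives $c_{j+1}=O(1/b)$ and $y_{j+1}=0$. Hence $S$ consists of the even letters, and the odd letters have slack at least $\frac12$.

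Under the optimal encoder, for even $j$, both the probability of $\hatX=j$ given $X=j$ and that of $X=j$ given $\hatX=j$ are $1-O(1/b)$. Their product is at most $A_{jj}$, so $A_{jj}\ge\frac34$. The matrix $A$ is stochastic and similar to a symmetric matrix. By Gershgorin's theorem, its eigenvalues lie in $[\frac12,1]$. This proves the claim on $\nabla AB$.

\emph{The trajectory.} One step from the uniform distribution gives $y_j\asymp1$ for all $j\ge1$, so $y_j\ge1/b$ at time $1$. For large $b$ and $k\ge1$,~\eqref{eq:chain} yields four rules:
\begin{enumerate}
\item $c_j\le b^2$ for all $j\ge1$.
\item $c_j\ge b^{-2}$ for odd $j$.
\item If $j\ge2$ is even and $y_{j-1}\ge1/b$, then $c_j\le b^{-63}$.
\item If $j\ge3$ is odd and $y_{j-1}\le b^{-2}$, then $c_jy_j\ge\min\{b^{1/2}y_j,1/b\}$.
\end{enumerate}
We show by induction on $i$ that $y_{2i+1}\ge1/b$ at all times in $[16^i,2\cdot16^i)$. The case $i=0$ was just noted. Assume it for $i$, and let $t=16^i$.

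By rule 3, $y_{2i+2}\le2b^{-63t}$ at time $2t$. By rule 1, $y_{2i+2}\le2b^{-3t}\le b^{-2}$ throughout $[2t,32t]$. By rule 2, $y_{2i+3}\ge b^{-4t}$ at time $2t$. By rule 4, $y_{2i+3}\ge1/b$ throughout $[10t,32t]$, which completes the induction.

At time $k=16^{(m-2)/2}=4^{m-2}$, the last letter thus has mass at least $\rho^{m-1}/b$. Its slack is at least $\frac12$, so $g_k\ge\rho^{m-1}/(2b)>\rho^m$ by Lemma~\ref{lem:basic}(b), whose proof is unaffected by zeros in $K$. Since $g_k$ is non-increasing, $V_\eps>k$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:reseed}}\label{app:reseed}

Let $\alpha=\eps/4$, $L=\log(m/\alpha)$ and $(\Gamma w)(j)=(1-\alpha)w(j)+\alpha/m$. Then~\eqref{eq:reseed} reads $p_{k+1}=\Gamma(AB\,p_k)$. Let $\Psi(w)$ be the least value of the unperturbed Lagrangian over test channels with output distribution $w$. This function is lower semicontinuous, and $\Phi(\xi)=\min_w\{\Psi(w)+\xi\cdot w\}$.

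\begin{lemma}\label{lem:growth}
For $\lambda>0$, let $\mathcal C_\lambda$ be the set of $\xi$ for which some distribution $q$ satisfies, for all distributions $w$,
\begin{equation}\label{eq:contact}
  \Psi(w)+\xi\cdot w\ge\Psi(q)+\xi\cdot q+\lambda\KL{\Gamma w}{\Gamma q}.
\end{equation}
If the densities are unimodal, then $\Pr(\xi\notin\mathcal C_\lambda)\le m\phi\lambda L$.
\end{lemma}

\begin{IEEEproof}
The set $\mathcal C_\lambda$ is closed, and on it $q=q(\xi)$ is the unique solution of the RD problem. Adding~\eqref{eq:contact} for two points of $\mathcal C_\lambda$, each tested at the other's solution, and using Pinsker's inequality shows that $q(\xi)$ is Lipschitz on $\mathcal C_\lambda$.

Let $h(w)=\sum_j(\Gamma w)(j)\log(\Gamma w)(j)$. Its Bregman divergence on the simplex is $\KL{\Gamma w}{\Gamma q}$. Each coordinate of $\nabla h$ lies in a fixed interval of length $L$. Define a Lipschitz map on $\mathcal C_\lambda$ by
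\begin{equation}
  F(\xi)=\xi+\lambda\nabla h(q(\xi)).
\end{equation}

The map $F$ is onto $\mathbb R^m$. Given $\zeta$, let $q$ minimize $\Psi(w)+\zeta\cdot w-\lambda h(w)$ over the simplex. Then~\eqref{eq:contact} holds for $\xi=\zeta-\lambda\nabla h(q)$, and $F(\xi)=\zeta$.

It also does not expand volume. At a nondegenerate $\xi\in\mathcal C_\lambda$, take $w=q(\xi+u)$ in~\eqref{eq:contact}. By Lemma~\ref{lem:response},
\begin{align*}
  \Psi(w)+\xi\cdot w-\Phi(\xi)&=\tfrac12u^\intercal Gu+o(|u|^2),\\
  \KL{\Gamma w}{\Gamma q}&=\tfrac12u^\intercal G(\nabla^2h)Gu+o(|u|^2).
\end{align*}
Hence $0\preceq\lambda G^{1/2}(\nabla^2h)G^{1/2}\preceq I$. The Jacobian of $F$, which is $\det(I-\lambda(\nabla^2h)G)$, thus lies in $[0,1]$. The degenerate points form a null set, and so does their image under a Lipschitz map.

Let $\pi_j$ be the density of $\xi_j$. Every $\zeta$ has a preimage in a fixed translate of the cube $\zeta+[0,\lambda L]^m$. By the area formula,
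\begin{equation}
  \Pr(\mathcal C_\lambda)\ge\prod_j\int_{\mathbb R}\ \inf_{[t,t+\lambda L]}\pi_j\ dt .
\end{equation}
Each superlevel set of $\pi_j$ is an interval, and taking the infimum shortens it by at most $\lambda L$. Integrating over the levels in $[0,\phi]$ shows that each factor is at least $1-\phi\lambda L$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:reseed}]
Suppose that $g_k>\eps=4\alpha$. From~\eqref{eq:descent} and $p_{k+1}\ge(1-\alpha)AB\,p_k$ we obtain
\begin{equation}\label{eq:reseeddescent}
  \Delta_{k+1}\le\Delta_k-g_k+2\alpha\le\Delta_k-g_k/2 .
\end{equation}
In particular, $V_\eps\le2(\log m)/\eps$ for every $\xi$.

Now let $\xi\in\mathcal C_\lambda$ with $\lambda\le1$. The encoder $p_k(j|x)$ has output distribution $AB\,p_k$ and Lagrangian at most $\Phi+g_k$. So~\eqref{eq:contact} gives $\KL{p_{k+1}}{\Gamma q}\le g_k/\lambda$.

Write $\mathrm{He}(w,w')=\sum_j(\sqrt{w(j)}-\sqrt{w'(j)})^2$. This is at most $\|w-w'\|_1$ and at most $\KL{w}{w'}$. Conversely, if $w\le e^Lw'$ then $\KL{w}{w'}\le(2+L)\,\mathrm{He}(w,w')$, see~\cite{birge98}. Since $q\le e^Lp_{k+1}$ and $L\ge2$,
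\begin{align}
  \Delta_{k+1}&\le2L\big(2\,\mathrm{He}(q,\Gamma q)+2\,\mathrm{He}(\Gamma q,p_{k+1})\big)\nonumber\\
  &\le2L(4\alpha+2g_k/\lambda)\le6Lg_k/\lambda .
\end{align}
With~\eqref{eq:reseeddescent}, this gives $\Delta_k\ge(1+\lambda/(12L))\Delta_{k+1}$. As $g_k\le\Delta_k$ by~\eqref{eq:descent}, we conclude that $V_\eps\le CL^2/\lambda$ on $\mathcal C_\lambda$.

By Lemma~\ref{lem:growth}, $\Pr(V_\eps>t)\le Cm\phi L^3/t$ for $t\ge CL^2$. Integrating up to $t=2(\log m)/\eps$ proves the theorem.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:capacity}}\label{app:capacity}

\begin{IEEEproof}
Let $P=qW$ be the optimal output distribution, which is unique, and let $\av{\cdot}$ now denote the average over $P$. Put
\begin{equation}
  r_j=W_j/P,\qquad s_j=\Capa-\KL{W_j}{P}.
\end{equation}
Then $s_j\ge0$, with equality on $S$. Define $H$, $M$, $\eta$, the margins and nondegeneracy as in Section~\ref{sec:critical}. We have $\av{r_j}=1$ and $1/\kappa\le r_j\le\kappa$, so~\eqref{eq:Hbound} holds. Also $n\le\kappa$.

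We verify Lemma~\ref{lem:basic}, almost sure nondegeneracy, and the bounds~\eqref{eq:det} and~\eqref{eq:slack} with $32\kappa^4\bar\phi$ in place of $\bar\phi$. The rest of Appendices~\ref{app:joint}--\ref{app:main} then applies unchanged. Deleting unused inputs preserves capacity, so for reduced channels these bounds are needed only on the event $\Capa\ge1/\kappa$, and we work on this event.

\emph{The iteration.} Let $z=p_kW/P\in[1/\kappa,\kappa]$ and $\chi(z)=z\log z-z+1$. Then
\begin{equation}
  g_k=\av{\chi(z)}+\sum_js_jp_k(j).
\end{equation}
Comparing second derivatives gives $\chi(z)\ge(z-1)^2/(2\kappa)$ and $\psi(z)\le\kappa\chi(z)$. The former proves (b).

Let $R_k$ be the logarithm of the normalizing sum in~\eqref{eq:ABcap}. Alternating maximization gives $I(p_k,W)\le R_k\le I(p_{k+1},W)$~\cite{arimoto72,blahut72}, that is, $g_{k+1}\le\Capa-R_k\le g_k$. For $j\in S$,
\begin{equation}\label{eq:capstep}
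  \log\frac{p_{k+1}(j)}{p_k(j)}=-\av{r_j\log z}+\Capa-R_k .
\end{equation}
Averaging over $q$ proves (a), since $-\av{\log z}\ge0$. Moreover, $e_k(j)=\av{r_j\psi(z)}+\Capa-R_k$ lies in $[0,(\kappa^2+1)g_k]$, which proves (c).

\emph{Unused inputs.} For $y<n$, put $a_j(y)=\log(r_j(y)/r_j(n))$. This is the derivative of $\KL{W_j}{P}$ in the free entry $W(y|j)$, with $P$ held fixed. The maximum of $\log r_j$ is at least $\KL{W_j}{P}$, and its minimum is at most zero. Hence
\begin{equation}\label{eq:abound}
  \tfrac12\KL{W_j}{P}\le\max_{y<n}|a_j(y)|\le2\log\kappa .
\end{equation}
Condition on the rows of a reduced channel that omits $j$, with capacity $\Capa\ge1/\kappa$ and optimal output $P$. Suppose that $0\le s_j\le\mu\le1/(2\kappa)$. By~\eqref{eq:abound}, $|a_j(y)|\ge1/(4\kappa)$ for some $y$. The divergence is convex in $W(y|j)$, so for fixed $y$ and fixed other entries, these conditions confine $W(y|j)$ to a set of length at most $8\kappa\mu$. Their probability is thus at most $8\kappa^2\phi\mu$. For $\mu>1/(2\kappa)$, use $1\le2\kappa\mu$. This proves the analogue of~\eqref{eq:slack}.

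\emph{Nondegeneracy.} Letting $\mu\to0$ shows that $q_j=s_j=0$ has probability zero. Capacity is convex in $W$, hence differentiable almost everywhere. Where it is, its derivative in $W(y|j)$ equals $q_ja_j(y)$ for every optimal $q$. By~\eqref{eq:abound}, $a_j\not\equiv0$ whenever some optimum uses $j$, so $q$ is unique. As in Appendix~\ref{app:response}, $H_S$ is then invertible. The implicit function theorem, applied to $\KL{W_j}{qW}=\Capa$ for $j\in S$ and $\sum_jq_j=1$, shows that $q$ and $\Capa$ are smooth near any nondegenerate $W$.

\emph{Inputs in use.} Fix $J$ and outputs $y_j<n$, $j\in J$, and write $a_j=a_j(y_j)$. Let $\mathcal H\succeq0$ be the Hessian of $\Capa$ in the entries $W(y_j|j)$. The gradient in these entries is $(q_ja_j)_{j\in J}$. We claim that when $J\subseteq S$,
\begin{equation}\label{eq:compare}
  \diag(a)\,M_J\diag(a)\preceq2\mathcal H+8\kappa Q_J .
\end{equation}

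Let $t\in\mathbb R^J$, and let $U_j=t_j(\mathbf e_{y_j}-\mathbf e_n)$ be the corresponding change in row $j$. Put $\gamma_j=a_jt_j$ on $J$ and $\gamma_j=0$ on $S\setminus J$. For $v\in\mathbb R^S$ with $\sum_jv_j=0$, the function $\tau\mapsto I(q+\tau v,W+\tau U)$ touches $\Capa(W+\tau U)$ from below at $\tau=0$. Comparing second derivatives,
\begin{equation}\label{eq:second}
  t^\intercal\mathcal Ht\ge N+2v\cdot\gamma
  -\sum_y\frac{\big((vW)(y)+(qU)(y)\big)^2}{P(y)},
\end{equation}
where $N=\sum_{j,y}q_jU_j(y)^2/W(y|j)\le2\kappa\,t^\intercal Q_Jt$. By Cauchy-Schwarz, $\sum_y(qU)(y)^2/P(y)\le N$. So the last sum in~\eqref{eq:second} is at most $2v^\intercal H_Sv+2N$.

Let $G=M-qq^\intercal$ on $S$. Since $H_Sq=\one$, we have $G\one=0$ and $GH_SG=G$. Choosing $v=G\gamma/2$ gives $t^\intercal\mathcal Ht\ge\frac12\gamma^\intercal G\gamma-N$. Finally, $(q\cdot\gamma)^2\le\sum_jq_ja_j^2t_j^2\le4\kappa\,t^\intercal Q_Jt$, because $a_j^2\le4\log^2\kappa\le4\kappa$. This proves~\eqref{eq:compare}.

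Take determinants in~\eqref{eq:compare} and expand the right side as in~\eqref{eq:expand}. The change of variables~\eqref{eq:MA} applies to the gradient of the convex function $\Capa$, whose $j$-th coordinate lies in $[-\kappa\mu_j,\kappa\mu_j]$ when $q_j\le\mu_j$. Therefore
\begin{equation}
  \E\Big[\det M_J\prod_{j\in J}a_j^2\,\one\{0<q_j\le\mu_j\}\Big]
  \le\prod_{j\in J}8\kappa\bar\phi\mu_j .
\end{equation}
By~\eqref{eq:abound}, at least one of the $(n-1)^{|J|}\le\kappa^{|J|}$ choices of the $y_j$ has $a_j^2\ge1/(4\kappa^2)$ for all $j\in J$. Summing over these choices gives~\eqref{eq:det} with $32\kappa^4\bar\phi$ in place of $\bar\phi$.
\end{IEEEproof}

\end{document}
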